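# Learning quantum Hamiltonians on any bounded-degree graph with near-optimal sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning the $m$ coefficients of a low-intersection quantum Hamiltonian to error $\varepsilon$ from copies of its Gibbs state at inverse temperature $\beta$. Bakshi, Liu, Moitra, and Tang [BLMT24] solved this problem in polynomial time for constant $\beta$, and Narayanan [Nar25] reduced their sample complexity to $m^6(1/\varepsilon)^{O(\beta^2)}$. The known lower bound is $e^{\Omega(\beta)}\log(m)/\varepsilon^2$. At low temperature it has been approached only on lattices, by arguments that need balls to have polynomial volume. We show that $e^{O(\beta\log\beta)}\log(m)/\varepsilon^2$ copies suffice on every bounded-degree interaction graph, including expanders. This is optimal in $m$ and $\varepsilon$, and optimal in $\beta$ up to the logarithm in the exponent. At any fixed temperature the running time is $\widetilde O(m/\varepsilon^2)$.

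The main ingredient is an identifiability lemma that uses only evolution times $O(\beta\log\beta)$. We rescale the error of a candidate Hamiltonian to unit strength, exponentiate it to an approximate symmetry of the state, and apply Liouville's theorem on a cylinder.

## 1 Introduction

The equilibrium state of a quantum system determines the interactions that produced it. *Hamiltonian learning* asks how much data and computation it takes to recover them. Consider a Hamiltonian $H=\sum_{a=1}^m\lambda_aE_a$ on $n$ qubits, where the $E_a$ are known, distinct, non-identity Pauli operators and $\lambda\in[-1,1]^m$ is unknown. We assume that $H$ is *low-intersection*: each term acts on at most $k$ qubits and overlaps at most $d$ other terms, for constants $k$ and $d$. No geometry is assumed. The Gibbs state at inverse temperature $\beta$ is
$$\rho=e^{-\beta H}/\operatorname{tr}e^{-\beta H}.$$

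**Problem** (Problem 5.1, informal). From $\beta$, the terms $E_a$, and copies of $\rho$, estimate every $\lambda_a$ to within $\varepsilon$.

**Motivation.** Low-intersection Hamiltonians are the quantum counterpart of bounded-degree graphical models. They include diluted spin glasses, sparse Boltzmann machines, and perturbations of LDPC codes, none of which need fit on a finite-dimensional lattice. Classically, the cost of learning depends on the degree and is insensitive to the rest of the graph. Quantum Gibbs states are not exactly Markov, so a learner may have to look far from the term it is estimating. On an expander, each extra unit of distance multiplies the size of the region involved.

**Prior work.** Anshu, Arunachalam, Kuwahara, and Soleimanifar [AAKS21] proved the first polynomial sample bound. Haah, Kothari, and Tang [HKT22] gave an optimal algorithm at high temperature. They also showed that, at any temperature, success probability $1-\delta$ requires
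$$\Omega\Big(\frac{e^{\beta}}{\beta^2\varepsilon^2}\log\frac m\delta\Big)\tag{1}$$
copies. Bakshi, Liu, Moitra, and Tang [BLMT24] gave the first efficient algorithm at every constant temperature. It uses $m^6(1/\varepsilon)^{e^{O(\beta)}}\log(m/\delta)$ copies. Narayanan [Nar25] lowered the exponent of $1/\varepsilon$ to $O(\beta^2)$. Chen, Anshu, and Nguyen [CAN25] obtained logarithmic dependence on $m$, at a cost exponential in $\operatorname{poly}(1/\varepsilon)$ and doubly exponential in $\beta$.

More is known on lattices. There, [CAN25] use $e^{\operatorname{poly}(\beta)}\widetilde O(\varepsilon^{-2})\log m$ copies. Yang [Yan26], building on Bergamaschi's stationarity test [Ber26], improved the prefactor to $e^{O(\beta)}$. Kim and García-Pintos [KG26] removed the logarithmic overhead in one dimension. Yang's tests act on balls of radius $O(\beta^2+\beta\log(1/\varepsilon))$, and on a general graph such a ball can contain $e^{\Theta(\beta^2)}(1/\varepsilon)^{\Theta(\beta)}$ terms. This leaves the following question.

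**Question 1.** *Is the lower bound (1) nearly achievable for every low-intersection Hamiltonian?*

### 1.1 Our results

The answer is yes.

**Theorem 1.1** (Near-optimal sample complexity; Theorem 5.2, informal). *For $\beta\ge3$, every low-intersection Hamiltonian can be learned to error $\varepsilon$, with probability $1-\delta$, from*
$$N=e^{O(\beta\log\beta)}\,\frac{\log(m/\delta)}{\varepsilon^2}$$
*copies of its Gibbs state. The running time is $mN\operatorname{polylog}(1/\varepsilon)+C_\beta\,m\log(m/\delta)$, where $C_\beta=\exp(\beta^{O(\beta)})$.*

The term with $C_\beta$ pays for a warm start and does not depend on $\varepsilon$. A different warm start makes the running time singly exponential.

**Theorem 1.2** (A faster algorithm; Theorem 9.1, informal). *The same task can be solved with*
$$N'=\min\Big\{(\beta/\varepsilon)^{O(\beta)},\ \ \beta^{O(\beta^2)}+\beta^{O(\beta)}/\varepsilon^{2}\Big\}\cdot\log(m/\delta)$$
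*copies, measured one at a time, in time $mN'\operatorname{polylog}(1/\varepsilon)$.*

Theorem 1.2 already improves both the sample and the time bounds of [BLMT24, Nar25], and those of [CAN25] for general graphs. It matches the sample bound of Theorem 1.1 when $\varepsilon\ge1/\operatorname{poly}(\beta)$ and when $\varepsilon\le\beta^{-C\beta^2}$.

**Remark 1.3** (On temperature). If $\beta<3$, view $\rho$ as the Gibbs state of $\beta H/3$ at inverse temperature $3$ and ask for error $\beta\varepsilon/3$. This takes $O(\log(m/\delta)/(\beta\varepsilon)^2)$ copies, matching (1).

**Remark 1.4** (On measurements). Like [CAN25, Yan26], we run quantum circuits on neighborhoods of each term, whereas [BLMT24, Nar25] need only single-qubit measurements. The warm start in Theorem 1.1 also measures several copies jointly.

**Remark 1.5** (On what remains open). We do not remove the factor $\log\beta$ from the exponent, so on lattices [Yan26] has the better temperature dependence. We also do not obtain the sample bound of Theorem 1.1 in singly exponential time for every $\varepsilon$.

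### 1.2 Technical overview

**Choosing the constraints.** As in [BLMT24], we test a candidate $H'$ in two ways. It should leave $\rho$ stationary, meaning $\operatorname{tr}(\rho[H',O])\approx0$. It should also satisfy the Kubo–Martin–Schwinger (KMS) condition $\operatorname{tr}(\rho\,Xe^{-\beta H'}Be^{\beta H'})\approx\operatorname{tr}(\rho BX)$. We take $B$ to be a frequency-filtered Pauli operator, so that its imaginary-time evolution has norm $e^{O(\beta)}$.

The difficulty is to show that a candidate passing the tests is close to $H$. The local arguments of [CAN25, Yan26] average over time against kernels that decay like $e^{-\Theta(|t|/\beta)}$. Resolving a signal of size $e^{-\beta}$ then takes time $\beta^2$.

**Turning the error into a symmetry.** Suppose the coefficients of $H'-H$ are at most $\eta$, and put $W=(H'-H)/\eta$. Stationarity is linear in the Hamiltonian. So if the tests are accurate enough, $e^{isW}$ nearly preserves their expectations for all $|s|\le1$, even though $\eta$ is small. Consider
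$$\Psi(s,z)=\operatorname{tr}\big(\rho\,e^{-isW}B(z)e^{isW}Q(z)\big),$$
where $B$ evolves under $H'$ and a Pauli $Q$ evolves under $H$. The tests make $\Psi$ nearly periodic under $z\mapsto z+i\beta$. Because $e^{isW}$ is unitary, $\Psi$ is bounded by a constant for real $z$, however far the operators have spread. A bounded analytic function on a long cylinder is nearly constant. With a cylinder of length $O(\beta\log\beta)$, the variation is $1/\operatorname{poly}(\beta)$.

**Differentiating the symmetry.** The KMS residual of $H'$ is, up to a phase, $\beta\eta$ times the average of $\partial_s\Psi(0,\cdot)$ around the cylinder. The values $\partial_s\Psi(0,0)$ determine the nearby coefficients of $W$. We therefore need the derivative to be nearly constant as well, although a priori it can be exponentially large.

We compare it with a high-order finite difference in $s$. The two agree extremely well near $z=0$, and periodicity carries this agreement around the cylinder. It follows that the coefficients of $W$ are well below $1$, so the error bound $\eta$ can be halved. Since the Liouville step is applied to the rescaled error, its modest accuracy is enough at every scale.

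**Finding a solution.** Shadow tomography evaluates all the constraints with few copies, and a search in each neighborhood gives error $\beta^{-O(\beta)}$. At that point the constraints are close to linear. Linear programming then produces one observable per term whose expectation approximates the current error in that coefficient. Measuring it and subtracting gives geometric convergence.

### 1.3 Further related work

**Local tests for Gibbs states.** Stationarity constraints go back to [BAL19, QR19], and [BLMT24] combined them with KMS constraints. Gaussian filters for imaginary-time evolution were developed in [CKG23, CR25] and applied to learning in [CAN25], which also halves the error in rounds. A bandwidth independent of temperature appears in [Yan26, JW26]. Section 9 uses a variant of the entropy-production inequalities of [Ber26, Yan26], together with projected gradient descent as in [Yan26]. Related work treats energy–entropy inequalities [AFFS24], metastable states [WYC26], unknown interaction graphs [Ber26, LTW26], and strong convexity of the log-partition function on lattices [JW26].

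**Symmetries of equilibrium states.** It is a classical fact of modular theory that an exact symmetry of a KMS state commutes with its dynamics [BR97]; see [JPS26] for a recent use. Our Liouville step is a local, quantitative form of this fact.

## 2 Background

Throughout, $\beta\ge3$ and $d\ge1$. The constants $C,c>0$, and those hidden by $O(\cdot)$ and $\lesssim$, depend only on $k$ and $d$. We write $\|\cdot\|$ for the operator norm. Running time counts elementary gates and arithmetic operations.

### 2.1 Hamiltonians and Gibbs states

Let $\mathcal X=[-1,1]^m$. For $x\in\mathbb R^m$ and $z\in\mathbb C$, write
$$H(x)=\sum_bx_bE_b,\qquad\alpha^x_z(O)=e^{izH(x)}Oe^{-izH(x)},\qquad\langle O\rangle=\operatorname{tr}(\rho O).$$
Thus $H=H(\lambda)$. Two terms are adjacent if their supports meet. Let $\mathcal N_r(a)$ be the set of terms within distance $r$ of $a$, so that $|\mathcal N_r(a)|\le(d+1)^r$. Let $S_r(a)$ be the union of their supports, and let $\mathcal P_a$ be the constant-size set of Pauli operators on $S_1(a)$.

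**Fact 2.1.** *For all operators $O,X,Y$:*

- (a) $\langle[H,O]\rangle=0$.
- (b) $\langle X\alpha^\lambda_{i\beta}(Y)\rangle=\langle YX\rangle$.
- (c) $|\langle X\alpha_z^\lambda(Y)\rangle|\le\|X\|\|Y\|$ *whenever* $0\le\operatorname{Im}z\le\beta$.

Parts (a) and (b) follow from cyclicity of the trace. Part (c) is Hölder's inequality for $\operatorname{tr}(\rho^{1-\tau/\beta}X\rho^{\tau/\beta}\alpha_t^\lambda(Y))$, where $z=t+i\tau$.

**Lemma 2.2** (Reading off a coefficient). *For every $w\in\mathbb R^m$, we have $|w_a|\le\max_{P,Q\in\mathcal P_a}|\langle P[H(w),Q]\rangle|$.*

*Proof.* Let $W=H(w)$, and let $A$ be a single-qubit Pauli that anticommutes with $E_a$. The operator $Z=AE_a[W,A]$ is supported on $S_1(a)$, and its identity component is $2w_aI$. So the average of $PZP$ over $P\in\mathcal P_a$ is $2w_aI$. Since $[W,A]P=[W,AP]-A[W,P]$,
$$2w_a=\mathbb E_P\big(\langle PAE_a[W,AP]\rangle-\langle PAE_aA[W,P]\rangle\big).$$
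Up to a phase, both terms have the stated form. ∎

**Lemma 2.3** (Short complex times). *There is a constant $c_0\in(0,1/4]$ such that $\|\alpha_s^x\alpha^y_t(P)\|\le2$ for all $P\in\mathcal P_a$, $x,y\in\mathcal X$, and complex $s,t$ with $|s|,|t|\le2c_0$.*

*Proof.* After $j$ commutators with terms, a Pauli has weight $O(j+1)$, so it fails to commute with only $O(j+1)$ terms. Hence any $j$-fold nested commutator of $P$ with $H(x)$ and $H(y)$ has norm at most $C^jj!$. The double Taylor series is then bounded by $\sum_jC^j(|s|+|t|)^j$. ∎

### 2.2 Filtered operators

For a bandwidth $\Omega\ge1$, a vector $x\in\mathcal X$, and $P\in\mathcal P_a$, define
$$f(t)=\frac{\cos\Omega t-\cos2\Omega t}{\pi\Omega t^2}\,e^{-t^2/(2\beta)},\qquad B_P^x(z)=\int_{\mathbb R}f(t-z)\,\alpha_t^x(P)\,dt.$$
The first factor of $f$ is the de la Vallée Poussin kernel. It has $L^1$ norm at most $3$, and it is the average of $\sin(\omega t)/(\pi t)$ over $\omega\in[\Omega,2\Omega]$. So $f$ is entire, and for real $t$ and $|\operatorname{Im}z|\le\beta$,
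$$|f(t-z)|\le\Omega\,e^{2\beta\Omega+\beta/2}\,e^{-(t-\operatorname{Re}z)^2/(2\beta)}.\tag2$$

**Lemma 2.4.** *We have $B_P^x(z)=\alpha_z^x(B_P^x(0))$, and $\|B^x_P(t)\|\le3$ for real $t$. For $|z|\le c_0$, we have $\|B_P^x(z)\|\le6$ and $\|B_P^x(z)-\alpha_z^x(P)\|\lesssim e^{-c_0\Omega}$.*

*Proof.* For real $z$, a change of variables gives $B_P^x(z)=\int f(t)\alpha^x_{t+z}(P)\,dt$. Both sides are entire, so this holds for all $z$. Together with Lemma 2.3, it gives all but the last claim.

For the last claim, the function $h(t)=e^{-t^2/(2\beta)}\alpha^x_{t+z}(P)$ has norm at most $3$ on $|\operatorname{Im}t|\le c_0$. Write the kernel as $g_++g_-$, where $g_\pm(t)=(e^{\pm i\Omega t}-e^{\pm2i\Omega t})/(2\pi\Omega t^2)$. Shift the integral to $\operatorname{Im}t=-c_0$, and then shift the $g_+$ part to $\operatorname{Im}t=c_0$. The pole of $g_+$ at $0$ contributes $h(0)=\alpha^x_z(P)$. On their respective lines, $|g_\pm(t)|\le e^{-c_0\Omega}/|t|^2$. ∎

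### 2.3 Bounds on local expressions

Fix a term $a$. Let $x^{[r]}$ agree with $x$ on $\mathcal N_r(a)$ and vanish elsewhere. We use the Lieb–Robinson bound in the following standard form.

**Fact 2.5** ([LR72]; see also [HHKL21]). *If $O$ is supported on $S_r(a)$, $x\in\mathcal X$, $t\in\mathbb R$, and $\ell\ge r$, then*
$$\|\alpha_t^x(O)-\alpha_t^{x^{[\ell]}}(O)\|\le C(d+1)^r\|O\|\sum_{j\ge\ell-r}\frac{(C|t|)^j}{j!}.$$

Set $\kappa=8(d+1)^{2C_*+6}$, where $C_*$ is an absolute constant describing the cost of a circuit in Section 8. Define
$$\|x\|_a=\max_b\kappa^{-\operatorname{dist}(a,b)}|x_b|.$$
Note that $\|x-x^{[r]}\|_a\le\kappa^{-r}$ for $x\in\mathcal X$.

**Definition 2.6** (Local expression). Fix $T\ge\beta$. A *local expression* is an operator that depends on some vectors in $\mathcal X$ and some times, and is built as follows. Start from Paulis in $\mathcal P_a$ and operators $B_P^x(z)$ with $|\operatorname{Re}z|\le T$ and $|\operatorname{Im}z|\le\beta$. Then apply $O(1)$ sums, products, adjoints, bounded scalar multiples, maps $[H(x),\cdot]$, and maps $\alpha^x_t$ with real $|t|\le T$.

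We write $D_vY$ for the derivative of $Y$ in one of its vector arguments along a direction $v\in\mathcal X$.

**Lemma 2.7** (Regularity). *There is $M=e^{O(T+\beta\Omega)}$, with $M\ge e^{T+\beta\Omega}$, such that each local expression $Y$ and each derivative $D_vY$ has the following properties.*

- (a) *Its norm is at most $M$.*
- (b) *It is $M$-Lipschitz in each time. It is also $M$-Lipschitz with respect to $\|\cdot\|_a$ in each vector, including $v$.*
- (c) *If all its vectors are supported on $\mathcal N_r(a)$ with $r\ge1$, then it is supported on $S_r(a)$.*

*Proof.* Part (c) is immediate. For $j\ge0$, let $\|O\|_{(j)}$ be the infimum of $\sum_re^{jr}\|O_r\|$ over decompositions $O=\sum_{r\ge1}O_r$ with $O_r$ supported on $S_r(a)$. These norms are submultiplicative and dominate $\|\cdot\|$. For each $j$ there are constants $j',C$ such that, for $x\in\mathcal X$ and $v\in\mathbb R^m$,
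$$\|[H(v),O]\|_{(j)}\le C\|v\|_a\|O\|_{(j')},\qquad\|\alpha_t^x(O)\|_{(j)}\le Ce^{C|t|}\|O\|_{(j')}.\tag3$$
The first bound holds because only terms in $\mathcal N_{r+1}(a)$ meet $S_r(a)$, and their coefficients are at most $\kappa^{r+1}\|v\|_a$. For the second, telescope $\alpha_t^{x^{[\ell]}}(O_r)$ over $\ell\ge r$, and bound the series in Fact 2.5 by $e^{-(j+1)(\ell-r)}\exp(Ce^{j+1}|t|)$.

Duhamel's formula states that
$$\alpha^x_t(O)-\alpha_t^y(O)=i\int_0^t\alpha^x_{t-s}\big([H(x-y),\alpha_s^y(O)]\big)\,ds.$$
It also gives $D_v\alpha^x_t(O)=i\int_0^t\alpha^x_{t-s}([H(v),\alpha^x_s(O)])\,ds$. By these formulas and the product rule, $Y$, $D_vY$, and their differences at two vectors $x,y$ are integrals of boundedly many compositions of products and the maps in (3). A difference always contains a commutator with $H(x-y)$, which supplies the factor $\|x-y\|_a$.

Each evolution for time at most $T$ costs $e^{O(T)}$. Each filter costs $\int|f(t-z)|e^{C|t|}dt=e^{O(T+\beta\Omega)}$, by (2). Finally, a derivative in a time only inserts another commutator. ∎

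## 3 Analytic functions that are nearly periodic

This section contains the complex analysis behind identifiability. The first lemma says that a nearly periodic function inherits two properties of functions on a cylinder.

**Lemma 3.1.** *Let $\Lambda\ge T\ge2\beta$ satisfy*
$$3e^{-\pi T/(4\beta)}\log\Lambda\le1,\qquad\sinh\frac{\pi T}{2\beta}\ge\Big(1+\frac\beta{c_0}\Big)^2.\tag4$$
*Let $F$ be entire, with $|F|,|F'|\le\Lambda$ on the rectangle $\mathcal R=\{|\operatorname{Re}z|\le T,\ 0\le\operatorname{Im}z\le\beta\}$. Suppose that $|F(t+i\beta)-F(t)|\le\Lambda^{-8}$ for $t\in[-T,T]$. Then the following hold for every $\tau\in[0,\beta]$.*

- (a) *If $|F|\le4$ on the horizontal sides of $\mathcal R$, then $|F(i\tau)-F(0)|\lesssim e^{-\pi T/\beta}+\Lambda^{-3}$.*
- (b) *If $|F|\le\Lambda^{-3}$ on $[-c_0,c_0]$, then $|F(i\tau)|\lesssim\Lambda^{-1}$.*

*Proof.* We first replace $F$ by an exactly periodic function. Let
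$$\Gamma(z',z)=\frac1{i\beta\,(1-e^{2\pi(z-z')/\beta})}.$$
This kernel has period $i\beta$ in both variables and residue $1/(2\pi i)$ at $z'=z$. So $F(z)=\oint_{\partial\mathcal R}F(z')\Gamma(z',z)\,dz'$ inside $\mathcal R$. Let $\widetilde F$ be the contribution of the vertical sides. It is analytic with period $i\beta$, and $|\widetilde F|,|\widetilde F'|\lesssim\Lambda$ on $|\operatorname{Re}z|\le T/2$.

The horizontal sides contribute $\int_{-T}^T(F(t)-F(t+i\beta))\Gamma(t,z)\,dt$. If $z$ is at distance at least $\Lambda^{-4}$ from both, then $|\Gamma(t,z)|\le\Lambda^4/4$, so this integral is at most $\Lambda^{-3}$. The derivative bounds cover the remaining points. Hence
$$|F(z)-\widetilde F(z)|\lesssim\Lambda^{-3}\qquad\text{for }z\in\mathcal R,\ |\operatorname{Re}z|\le T/2.\tag5$$

(a) The harmonic function
$$b(t+i\tau)=\sqrt2\,\frac{\cosh(\pi t/2\beta)}{\cosh(\pi T/2\beta)}\cos\frac{\pi(\tau-\beta/2)}{2\beta}$$
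is nonnegative on $\mathcal R$ and at least $1$ on the vertical sides. The maximum principle gives $\log|F|\le\log4+b\log\Lambda$. For $|t|\le T/2$ we have $b\le3e^{-\pi T/(4\beta)}$, so $|F|\le4e$ there by (4).

By (5), $|\widetilde F|\lesssim1$ on $|\operatorname{Re}z|\le T/2$. In the expansion $\widetilde F(z)=\sum_{j\in\mathbb Z}F_je^{2\pi jz/\beta}$, we therefore have $|F_j|\lesssim e^{-\pi|j|T/\beta}$. Summing over $j\ne0$ and using (5) proves (a).

(b) Let $q(z)=\sinh(\pi z/\beta)/\sinh(\pi c_0/\beta)$. Let $G=\log|q+\sqrt{q^2-1}|$, with the root chosen so that $G\ge0$. The function $G$ is continuous and has period $i\beta$. It vanishes on $[-c_0,c_0]+i\beta\mathbb Z$ and is harmonic elsewhere. It also satisfies $\log|q|\le G\le\log(2|q|+1)$.

On $|\operatorname{Re}z|=T/2$ this gives $G\ge G_0:=\log\sinh(\pi T/2\beta)$. On the imaginary axis it gives $G\le\log(1+\beta/c_0)\le G_0/2$. By (5), $|\widetilde F|\lesssim\Lambda^{-3}$ on $[-c_0,c_0]$. The maximum principle on the cylinder with this segment removed yields
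$$\log|\widetilde F|\le\log(C\Lambda^{-3})+4(G/G_0)\log\Lambda.$$
So $|\widetilde F(i\tau)|\lesssim\Lambda^{-1}$, and (5) completes the proof. ∎

**Lemma 3.2** (Finite differences). *For each integer $j\ge1$ there is a signed measure $\nu$ on $[-c_0,c_0]$, of total variation $\|\nu\|\le j/c_0$, such that every entire function $h$ satisfies*
$$\Big|h'(0)-\int h\,d\nu\Big|\le2^{-j}\|\nu\|\max_{|s|\le2c_0}|h(s)|.$$

*Proof.* For real polynomials of degree at most $j$, Bernstein's inequality gives $|p'(0)|\le(j/c_0)\max_{[-c_0,c_0]}|p|$. By Hahn–Banach, there is a measure $\nu$ of this total variation with $p'(0)=\int p\,d\nu$ for all such $p$, and hence for complex $p$ too. By Cauchy's estimates, the degree-$j$ Taylor remainder of $h$ on $[-c_0,c_0]$ is at most $2^{-j}\max_{|s|\le2c_0}|h(s)|$. ∎

## 4 Accessing Gibbs states

All of our measurements act on neighborhoods of terms, so many of them can share a copy of $\rho$.

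**Lemma 4.1** (Measuring in parallel). *Suppose each term $a$ has a procedure that uses only the qubits $S_r(a)$ of $N_0$ copies. Then all $m$ procedures can be run with $(d+1)^{2r+1}N_0$ copies.*

*Proof.* Greedily color the terms so that those within distance $2r+1$ get different colors. Terms of one color have disjoint regions. Running their procedures on the same copies leaves the output distribution of each one unchanged. ∎

**Lemma 4.2** (Estimating one expression). *Let $Y$ be a local expression, or a derivative of one, whose vectors are supported on $\mathcal N_r(a)$. Then $\langle Y\rangle$ can be estimated to error $\xi$, with failure probability $p$, using $\operatorname{poly}(M,(d+1)^r,1/\xi)\log(1/p)$ copies and time. Only $S_r(a)$ is used, one copy at a time.*

*Proof.* Expand each commutator into terms, truncate the Gaussian tails, and replace the integrals by Riemann sums. This approximates $Y$ by a linear combination of polynomially many unitaries with polynomial total weight. Each unitary is a product of Paulis and evolutions on $S_r(a)$. Estimate its expectation by Hamiltonian simulation and the Hadamard test. ∎

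**Fact 4.3** (Shadow tomography [Aar18]). *Given $L$ explicit operators of norm at most $1$ on $q$ qubits, all their expectations in an unknown state can be estimated to error $\xi$, with probability $2/3$, from $\operatorname{poly}(q,\log L,1/\xi)$ copies. The running time is at most $\exp(\operatorname{poly}(q,\log L,1/\xi))$.*

To get exactly $1/\varepsilon^2$, we spend fewer copies on the distant parts of an observable, as in multilevel Monte Carlo [Gil08]. A *block encoding* of $Y$ with normalization $A$ is a circuit whose block with all ancillas in $|0\rangle$ is $Y/A$.

**Lemma 4.4** (Estimating quasi-local observables). *Let $R\ge1$ and $D=(d+1)^R$. For each $a$, suppose that $Y_a=\sum_{j\ge0}Z_{a,j}$, where $Z_{a,j}$ is Hermitian, is supported on $S_{R+j}(a)$, and has norm at most $\mu_j=D^4\kappa^{-j}$. Suppose that a block encoding of $Z_{a,j}$ with error $\xi$ can be constructed with normalization and cost at most $((d+1)^{R+j}\log(1/\xi))^{C_*}$.*

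*Then all the $\langle Y_a\rangle$ can be estimated to error $\eta$, with failure probability $p$, from $D^{O(1)}\eta^{-2}\log(m/p)$ copies measured one at a time. The running time is $m\operatorname{polylog}(1/\eta)$ times a bound of the same form.*

*Proof.* We estimate $\langle Z_{a,j}\rangle$ to error $\eta_j=2^{-j-1}\eta$. If $\mu_j\le\eta_j$, the estimate $0$ suffices. So only $j=O(\log(D/\eta))$ matter.

Uniform singular value amplification [GSLW19, Theorem 30] turns a block encoding with normalization $A$ into one with normalization $3\mu_j$. It uses $O(A/\mu_j)$ calls, up to a factor logarithmic in $A/\mu_j$ and the inverse precision. A Hadamard test then gives a random variable with values $\pm3\mu_j$ whose mean is within $\eta_j/2$ of $\langle Z_{a,j}\rangle$. By Hoeffding's inequality and a union bound, it suffices to average
$$n_j\lesssim D^8\eta^{-2}(2/\kappa)^{2j}(j+1)\log(m/p)$$
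of these.

By Lemma 4.1, the number of copies is $\sum_j(d+1)^{2(R+j)+1}n_j$. The time per term is at most $\sum_jn_j\kappa^j(d+1)^{2C_*(R+j)}\operatorname{polylog}(D/\eta)$. By the choice of $\kappa$, both sums converge geometrically. Each level used has $(\kappa/2)^j\le2D^4/\eta$, so computing the colorings also fits in the time bound. ∎

## 5 Algorithm and analysis

**Problem 5.1** (Hamiltonian learning). Let $H=H(\lambda)$, with $\lambda\in\mathcal X$, have known, distinct, non-identity Pauli terms. Each term has weight at most $k$ and overlaps at most $d$ others. Given $\beta$, parameters $\varepsilon,\delta\in(0,1/2)$, and copies of $\rho$, output $\hat\lambda$ such that $\|\hat\lambda-\lambda\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

**Theorem 5.2** (Near-optimal sample complexity). *For $\beta\ge3$, Problem 5.1 can be solved with $N=\beta^{O(\beta)}\varepsilon^{-2}\log(m/\delta)$ copies in time*
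$$mN\operatorname{polylog}(1/\varepsilon)+\exp(\beta^{O(\beta)})\,m\log(m/\delta).$$

**Setting the parameters.** Using Lemma 2.4, fix a constant $\Omega$ such that
$$\|B_P^x(0)-P\|\cdot\|[H(w),Q]\|\le1/40\qquad\text{for all }x,w\in\mathcal X,\ P,Q\in\mathcal P_a.\tag6$$
Let $T=C_1\beta\log\beta$. Lemma 2.7 holds with $M=e^{C_0T}$, where $C_0$ does not depend on $C_1$. We take $C_1$ to be a sufficiently large constant. In particular, (4) holds for $\Lambda=M^2$, and $M$ exceeds any fixed constant. Let $R$ be the least integer with $(d+1)^R\ge M^{41}$, and set
$$\zeta=M^{-40},\qquad D=(d+1)^R,\qquad\eta_0=D^{-6}.$$
Then $D=\beta^{O(\beta)}$, $M/D\le\zeta$, and $\kappa^{-R}\le D^{-6}$.

**Presenting the constraint system.** Fix a term $a$. A *test* is a tuple $\theta=(P,Q,y,w,s,s',t)$ with $P,Q\in\mathcal P_a$, $y,w\in\mathcal X$, $s,s'\in[-1,1]$, and $t\in[-T,T]$. Put $X=\alpha_s^w\alpha^y_t(Q)$. For a candidate $x\in\mathcal X$, define the local expressions
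$$K_\theta(x)=XB^x_P(t+i\beta)-B_P^x(t)X,$$
$$O_{\theta,1}(x)=\alpha^w_{s'}\big(B_P^x(t)X\big),\qquad O_{\theta,2}(x)=\alpha_{s'}^w\big(XB_P^x(t+i\beta)\big).$$
The constraints are
$$\langle K_\theta(x)\rangle=0,\qquad\langle[H(x),O_{\theta,j}(x)]\rangle=0\qquad\text{for all }\theta\text{ and }j\in\{1,2\}.\tag7$$
By Fact 2.1 and Lemma 2.4, the true vector $x=\lambda$ satisfies all of them.

The KMS constraint with $s=t=0$ has a useful exact form. Define the linear functional
$$J^x_{P,Q}(w)=\frac1\beta\int_0^\beta\big\langle[H(w),B_P^x(i\tau)]\,\alpha^\lambda_{i\tau}(Q)\big\rangle\,d\tau.$$
By Fact 2.1(a), the $\tau$-derivative of $\langle B^x_P(i\tau)\alpha^\lambda_{i\tau}(Q)\rangle$ is $-\langle[H(x-\lambda),B_P^x(i\tau)]\alpha^\lambda_{i\tau}(Q)\rangle$. Integrating and applying Fact 2.1(b) gives
$$\langle QB_P^x(i\beta)-B_P^x(0)Q\rangle=-\beta\,J^x_{P,Q}(x-\lambda).\tag8$$

> **Algorithm** (Learning a low-intersection Hamiltonian).
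>
> **Input:** the terms $E_a$; the parameters $\beta,\varepsilon,\delta$; copies of $\rho$.
>
> **Operation:**
> 1. Around each term, use shadow tomography to estimate the constraints (7) on a grid of candidates and tests.
> 2. Starting from $0$, repeatedly halve the error by local search among the candidates that pass, until it is at most $\eta_0$ (Section 7).
> 3. For each term, use linear programming to build an observable $Y_a(x)$ with $\langle Y_a(x)\rangle\approx x_a-\lambda_a$ (Section 8).
> 4. Estimate every $\langle Y_a(x)\rangle$, subtract it from $x_a$, and clip to $[-1,1]$. Repeat until the error bound is at most $\varepsilon$.
>
> **Output:** $\hat\lambda=x$.

**Analyzing the constraint system.** The analysis rests on three lemmas. The first is used to prove the other two.

**Lemma 5.3** (Identifiability). *Let $x,w\in\mathcal X$. Suppose that every test $\theta$ with this $w$ and with $y=\lambda$ satisfies*
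$$|\langle K_\theta(x)\rangle|\le\zeta,\qquad|\langle[H(w),O_{\theta,j}(x)]\rangle|\le\zeta\quad(j=1,2).\tag9$$
*Then $|w_a|\le\max_{P,Q\in\mathcal P_a}|J^x_{P,Q}(w)|+1/10$.*

**Lemma 5.4** (Warm start). *With probability $1-\delta/2$, Steps 1 and 2 find $x^0\in\mathcal X$ with $\|x^0-\lambda\|_\infty\le\eta_0$. They use $D^{O(1)}\log(m/\delta)$ copies and time $\exp(D^{O(1)})\,m\log(m/\delta)$.*

**Lemma 5.5** (Refinement). *Given any such $x^0$, Steps 3 and 4 reach error $\varepsilon$ with probability $1-\delta/2$. They use $N=D^{O(1)}\varepsilon^{-2}\log(m/\delta)$ copies, measured one at a time, and time $mN\operatorname{polylog}(1/\varepsilon)$.*

*Proof of Theorem 5.2.* Combine Lemmas 5.4 and 5.5 with $D=\beta^{O(\beta)}$. ∎

## 6 A proof of identifiability (Lemma 5.3)

Fix $P,Q\in\mathcal P_a$. Abbreviate $W=H(w)$, $B(z)=B_P^x(z)$, and $Q(z)=\alpha^\lambda_z(Q)$. Define the entire functions
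$$\Psi(s,z)=\big\langle\alpha^w_{-s}(B(z))\,Q(z)\big\rangle,\qquad h(s,z)=\big\langle B(z)\,\alpha_s^w(Q(z))\big\rangle.$$
Each of $\Psi,\partial_z\Psi,\partial_s\Psi,\partial_s\partial_z\Psi,\partial_s^2\Psi$ is a sum of at most two terms $\langle Y\alpha_z^\lambda(Y')\rangle$. Here $Y$ is a local expression and $Y'$ is $Q$ or $[H,Q]$. By Fact 2.1(c), all five functions are $O(M)$ for $s\in[-1,1]$ and $z\in\mathcal R$.

**Step 1: $\Psi$ is nearly periodic.** Let $s\in[-1,1]$, $t\in[-T,T]$, and $X=\alpha_s^w(Q(t))$. Let $Z$ be either $B(t)X$ or $XB(t+i\beta)$. By (9), the $s'$-derivative of $\langle\alpha^w_{s'}(Z)\rangle$ has modulus at most $\zeta$ for $|s'|\le1$. Hence $|\langle\alpha^w_{-s}(Z)\rangle-\langle Z\rangle|\le\zeta$. For the first choice of $Z$, this reads
$$|\Psi(s,t)-h(s,t)|\le\zeta.\tag{10}$$
For the second, Fact 2.1(b) gives
$$\Psi(s,t+i\beta)=\langle Q(t)\,\alpha^w_{-s}(B(t+i\beta))\rangle=\langle\alpha^w_{-s}(XB(t+i\beta))\rangle.$$
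The two choices of $Z$ differ by $K_\theta(x)$. Therefore $\Delta(s)=\Psi(s,t+i\beta)-\Psi(s,t)$ satisfies
$$|\Delta(s)|\le3\zeta,\qquad|\Delta'(0)|\lesssim M^{-19}.\tag{11}$$
The second bound follows from the first and $|\Delta''|\lesssim M$, by Taylor's theorem with step $M^{-20}$.

**Step 2: $\Psi$ is nearly constant in $z$.** On the bottom side of $\mathcal R$, we have $|\Psi|\le\|B(t)\|\le3$. By (11), $|\Psi|\le4$ on the top side. Lemma 3.1(a) with $\Lambda=M^2$ gives
$$|\Psi(s,i\tau)-\Psi(s,0)|\lesssim e^{-\pi T/\beta}+M^{-6}\qquad(s\in[-1,1],\ \tau\in[0,\beta]).\tag{12}$$

**Step 3: the derivative is close to a finite difference.** Take $\nu$ from Lemma 3.2 with $j=\lceil\log_2(1/\zeta)\rceil$, so that $\|\nu\|\lesssim T$. Define
$$\Phi(z)=\partial_s\Psi(0,z)-\int\Psi(s,z)\,d\nu(s).$$
On $\mathcal R$, both $|\Phi|$ and $|\Phi'|$ are at most $CMT\le M^2$. By (11), $|\Phi(t+i\beta)-\Phi(t)|\le M^{-16}$ for $t\in[-T,T]$.

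Now let $t\in[-c_0,c_0]$. Lemma 2.3 gives $|h(s,t)|\le6$ for complex $|s|\le2c_0$. By Lemma 3.2,
$$\Big|\partial_sh(0,t)-\int h(s,t)\,d\nu(s)\Big|\le6\zeta\|\nu\|.$$
Moreover, $\partial_s\Psi(0,t)-\partial_sh(0,t)=-i\langle[W,B(t)Q(t)]\rangle$, which has modulus at most $\zeta$ by (9). Together with (10), this gives $|\Phi(t)|\le\zeta(1+7\|\nu\|)\le M^{-6}$.

Lemma 3.1(b) therefore applies with $\Lambda=M^2$, and
$$|\Phi(i\tau)|\lesssim M^{-2}\qquad(\tau\in[0,\beta]).\tag{13}$$

**Step 4: conclusion.** By (12) and (13), for all $\tau\in[0,\beta]$,
$$|\partial_s\Psi(0,i\tau)-\partial_s\Psi(0,0)|\le CT\big(e^{-\pi T/\beta}+M^{-6}\big)+CM^{-2}\le\frac1{40}.$$
The last inequality holds for all $\beta\ge3$ once $C_1$ is large, since $Te^{-\pi T/\beta}=C_1\beta^{1-\pi C_1}\log\beta$.

We have $\partial_s\Psi(0,z)=-i\langle[W,B(z)]Q(z)\rangle$. Averaging over $\tau$ shows that $J^x_{P,Q}(w)$ is within $1/40$ of $\langle[W,B(0)]Q\rangle$. By (9), this is within $\zeta$ of $-\langle B(0)[W,Q]\rangle$. By (6), that is within $1/40$ of $-\langle P[W,Q]\rangle$. Hence $|\langle P[W,Q]\rangle|\le|J^x_{P,Q}(w)|+1/10$ for all $P,Q\in\mathcal P_a$. Lemma 2.2 finishes the proof. ∎

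## 7 A proof that the warm start is accurate (Lemma 5.4)

Let $\operatorname{viol}_a(x)$ be the supremum of the moduli of the left-hand sides in (7). It vanishes at $\lambda$ and is $M$-Lipschitz with respect to $\|\cdot\|_a$.

**Estimating the violations.** Let $\gamma=D^{-9}$. A *grid vector* is an element of $\mathcal X$ supported on $\mathcal N_{2R}(a)$ with entries in $\gamma\mathbb Z$. Restricting and rounding moves any vector of $\mathcal X$ by at most $\gamma$ in $\|\cdot\|_a$. A *grid test* has grid vectors $y,w$ and times in $\gamma\mathbb Z$. By Lemma 2.7, rounding the five continuous entries of a test changes each constraint by at most $5M\gamma$.

Grid candidates and grid tests give $\exp(D^{O(1)})$ operators of norm at most $M$. They act on $S_{2R}(a)$, which has at most $kD^2$ qubits. Estimate all their expectations to error $M\gamma$ by Fact 4.3, taking medians of real and imaginary parts over $O(\log(m/\delta))$ runs. By Lemma 4.1, doing this for every $a$ stays within the stated resources. All estimates are accurate with probability $1-\delta/2$, and we condition on this event.

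Call a grid candidate *accepted at $a$* if all its estimates have modulus at most $2M\gamma$. The restriction and rounding of $\lambda$ is accepted. Conversely, an accepted $x$ has $\operatorname{viol}_a(x)\le8M\gamma$. Let $\tilde x$ agree with $x$ on $\mathcal N_{2R}(a)$ and with $\lambda$ elsewhere. Then
$$\operatorname{viol}_a(\tilde x)\le9M\gamma\le\zeta\eta_0.\tag{14}$$

**Halving the error.** Suppose that $\|x^{\rm old}-\lambda\|_\infty\le\eta$, where $\eta\ge\eta_0$. For each $a$, search for an accepted $x$ within $2\eta$ of $x^{\rm old}$ on all of $\mathcal N_{2R}(a)$, and set $x_a^{\rm new}=x_a$. The rounding of $\lambda$ shows that the search succeeds.

The vector $w=(\tilde x-\lambda)/(3\eta)$ lies in $\mathcal X$. By Fact 2.1(a), $\langle[H(w),O]\rangle=\langle[H(\tilde x),O]\rangle/(3\eta)$ for every $O$. So (14) implies (9) for the pair $(\tilde x,w)$. By (8) and (14), also $|J^{\tilde x}_{P,Q}(w)|\le\zeta$. Lemma 5.3 gives $|w_a|\le1/10+\zeta\le1/6$, that is, $|x_a^{\rm new}-\lambda_a|\le\eta/2$.

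Starting from $x^{\rm old}=0$ and $\eta=1$, we reach error $\eta_0$ after $O(\log D)$ rounds. All rounds use the same estimates. ∎

## 8 A proof that refinement converges (Lemma 5.5)

Fix $a$, and let $y=(x^0)^{[R]}$, so that $\|y-\lambda\|_a\le D^{-6}$. A *probe* is a function $Y(x)$ equal to $(Z+Z^\dagger)/2$ or $(Z-Z^\dagger)/(2i)$, where
$$Z(x)=QB_P^x(i\beta)-B^x_P(0)Q\qquad\text{or}\qquad Z(x)=[H(x),O_{\theta,j}(y)].$$
In the second case, the test $\theta$ uses this $y$ and some $w$ supported on $\mathcal N_R(a)$. Every probe satisfies $\langle Y(\lambda)\rangle=0$. Let $\ell_Y\in\mathbb R^m$ be the gradient of $x\mapsto\langle Y(x)\rangle$ at $\lambda$. Lemma 2.7 gives $\|\ell_Y\|_1\le M$ and
$$|\langle Y(x)\rangle-\ell_Y\cdot(x-\lambda)|\le M\|x-\lambda\|_\infty^2.\tag{15}$$

The same lemma gives $|\ell_Y\cdot v-\langle D_{v^{[R]}}Y(y)\rangle|\le2MD^{-6}$ for all $v\in\mathcal X$. Using Lemma 4.2, estimate the partial derivatives at $y$ in the coordinates of $\mathcal N_R(a)$, each to error $D^{-6}$. This yields a vector $\hat\ell_Y$ supported on $\mathcal N_R(a)$ with
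$$\|\hat\ell_Y-\ell_Y\|_1\le D^{-4}.\tag{16}$$
We will make $D^{O(1)}$ such estimates per term, each from fresh copies. By Lemma 4.1, $D^{O(1)}\log(m/\delta)$ copies make them all accurate with probability $1-\delta/4$.

**Collecting probes.** Let $\sigma=D^{-3}$. Maintain a list $\mathcal L$ of probes, initially empty, and solve the linear program
$$\max\big\{w_a:\ w\in[-1,1]^{\mathcal N_R(a)},\ \ |\hat\ell_Y\cdot w|\le\sigma\text{ for all }Y\in\mathcal L\big\}.\tag{17}$$
Stop if its value is at most $1/5$. Otherwise, let $w$ be an optimizer. Estimate $\hat\ell_Y$ for all probes of the first kind, and for all probes of the second kind with this $w$ and with times in $D^{-2}\mathbb Z$. Add the one with the largest $|\hat\ell_Y\cdot w|$ to $\mathcal L$, and repeat.

**Claim 8.1.** *The added probe satisfies $|\hat\ell_Y\cdot w|\ge1/D$.*

*Proof.* Consider Lemma 5.3 with $x=\lambda$, for which $\langle K_\theta(\lambda)\rangle=0$. If (9) holds, then some $|J^\lambda_{P,Q}(w)|$ exceeds $1/10$. By (8), a probe of the first kind then has $|\ell_Y\cdot w|\ge\beta/20$.

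Otherwise, $|\langle[H(w),O_{\theta,j}(\lambda)]\rangle|>\zeta$ for some test built from $\lambda$ and $w$. Replace $\lambda$ by $y$ in both places and round the three times. The value changes by at most $5MD^{-2}\le\zeta/3$. So a probe of the second kind has $|\ell_Y\cdot w|\ge\zeta/3$.

In both cases, (16) and $\zeta\ge M/D$ give the claim. ∎

**Claim 8.2.** *The procedure stops with $|\mathcal L|<D^2$.*

*Proof.* We use a standard determinant potential. Let $A=I+\sigma^{-2}\sum_{Y\in\mathcal L}\hat\ell_Y\hat\ell_Y^{\mathsf T}$, a matrix of dimension at most $D$. While $|\mathcal L|\le D^2$, the optimizer satisfies $w^{\mathsf T}Aw\le D+D^2\le D^4$. By Cauchy–Schwarz and Claim 8.1, the added probe satisfies
$$\sigma^{-2}\,\hat\ell_Y^{\mathsf T}A^{-1}\hat\ell_Y\ge\frac{\sigma^{-2}(\hat\ell_Y\cdot w)^2}{w^{\mathsf T}Aw}\ge1.$$
So adding it at least doubles $\det A$. On the other hand, $\det A\le(1+4D^8M^2)^D<2^{D^2}$ whenever $|\mathcal L|\le D^2$. ∎

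**Building one observable per term.** When the procedure stops, the dual of (17) provides coefficients $c_Y$ and a vector $g$ with
$$\mathbf e_a=g+\sum_{Y\in\mathcal L}c_Y\hat\ell_Y,\qquad\|g\|_1+\sigma\sum_Y|c_Y|\le\frac15,$$
where $\mathbf e_a$ is the $a$th basis vector. Define $Y_a(x)=\sum_Yc_YY(x)$. Since $D^{-4}+M\eta_0\le\sigma$, the bounds (15) and (16) imply
$$|\langle Y_a(x)\rangle-(x_a-\lambda_a)|\le\tfrac15\|x-\lambda\|_\infty\qquad\text{for }x\in\mathcal X,\ \|x-\lambda\|_\infty\le\eta_0.\tag{18}$$

**Measuring the observables.** We check the hypotheses of Lemma 4.4. Put $Z_{a,0}=Y_a(x^{[R]})$, and put $Z_{a,j}=Y_a(x^{[R+j]})-Y_a(x^{[R+j-1]})$ for $j\ge1$. Since $M\sum_Y|c_Y|\le D^4$, Lemma 2.7 gives the required norms and supports.

For $r\ge R$, the operator $Y_a(x^{[r]})$ is a combination of $O(D^2)$ bounded-length products. Their factors are Paulis, Hamiltonians with at most $(d+1)^r$ terms, evolutions under such Hamiltonians, and filtered operators. The integrand of a filtered operator is entire. Within distance $1$ of the real axis, it is bounded by $\operatorname{poly}(M)e^{2(d+1)^r}$ times a Gaussian. The trapezoid rule therefore approximates the integral to error $\xi$ with $\operatorname{poly}((d+1)^r,\log(1/\xi))$ nodes.

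Hamiltonian simulation and linear combinations of unitaries [GSLW19] now give the block encodings. Because $M\le D\le(d+1)^r$, their normalization and cost are polynomial in $(d+1)^r\log(1/\xi)$, with a degree that is an absolute constant. This degree is $C_*$.

**Iterating.** Suppose $\|x-\lambda\|_\infty\le\eta\le\eta_0$. Estimate every $\langle Y_a(x)\rangle$ to error $\eta/4$, subtract the estimate from $x_a$, and clip to $[-1,1]$. By (18), the new error is at most $\eta/5+\eta/4<\eta/2$.

If $\varepsilon\ge\eta_0$, no rounds are needed. Otherwise, run $I=\lceil\log_2(\eta_0/\varepsilon)\rceil$ rounds, giving round $i$ failure probability $\delta2^{i-I-3}$. These probabilities sum to at most $\delta/4$. By Lemma 4.4, the number of copies is
$$D^{O(1)}\varepsilon^{-2}\sum_{i\le I}4^{i-I}\big(\log(m/\delta)+I-i+3\big)=D^{O(1)}\varepsilon^{-2}\log(m/\delta).$$
The running time is bounded in the same way. ∎

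## 9 A faster algorithm

Only the warm start takes doubly exponential time. We now replace it by gradient descent.

**Theorem 9.1.** *For $\beta\ge3$, Problem 5.1 can be solved with*
$$N'=\min\big\{(\beta/\varepsilon)^{O(\beta)},\ \beta^{O(\beta^2)}+\beta^{O(\beta)}\varepsilon^{-2}\big\}\log(m/\delta)$$
*copies, measured one at a time, in time $mN'\operatorname{polylog}(1/\varepsilon)$.*

Fix a term $a$ and a target error $\eta\in(0,1/2)$. For this warm start only, take $\Omega=C_2\log(1/\eta)$ and $T=C_3\beta\log(\beta/\eta)$, with $C_2$ and then $C_3$ sufficiently large. The bound in Lemma 2.7 becomes $M=(\beta/\eta)^{O(\beta)}$.

Let $\chi:\mathbb R\to[0,1]$ equal $1$ on $[1-T,T-1]$, vanish outside $[-T,T]$, and have first and second derivatives bounded by a constant. On the strip $0\le\operatorname{Im}z\le\beta/2$, let
$$\omega(z)=\frac1{\cosh(\pi(z-i\beta/4)/\beta)}.$$
This function is analytic there. It satisfies $\operatorname{Re}\omega\gtrsim e^{-\pi|\operatorname{Re}z|/\beta}$ and $|\omega|,|\omega'|\lesssim e^{-\pi|\operatorname{Re}z|/\beta}$.

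Write $B_0=B_P^x(t)$ and $B_1=B_P^x(t+i\beta/2)$. Define $F(x)\in\mathbb R^m$ by
$$F(x)\cdot v=\frac12\sum_{P\in\mathcal P_a}\operatorname{Re}\int\chi(t)\Big(\omega(t)\frac{\langle[H(v),B_0]B_0^\dagger\rangle}{1+\langle B_0B_0^\dagger\rangle}-\omega(t+\tfrac{i\beta}2)\frac{\langle B_1^\dagger[H(v),B_1]\rangle}{1+\langle B_1^\dagger B_1\rangle}\Big)dt.$$

**Lemma 9.2** (Monotonicity). *There is a constant $c_1>0$ such that $F(x)\cdot(x-\lambda)\ge c_1(|x_a-\lambda_a|^4-\eta^4/2)$ for all $x\in\mathcal X$.*

*Proof.* Fix $P$, and write $B(z)=B_P^x(z)$ and $V=H(x-\lambda)$. Consider the entire function
$$u(z)=\rho^{1/2}\alpha^\lambda_{-z}(B(z)),\qquad u'(z)=i\rho^{1/2}\alpha^\lambda_{-z}([V,B(z)]).$$
Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. For $z=t+i\tau$ in the strip, Hölder's inequality and (2) give
$$\|u\|_2=\|\rho^{1/2-\tau/\beta}B(z)\rho^{\tau/\beta}\|_2\le\|B(z)\|\le e^{O(\beta\Omega)}.$$
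So $\varphi=\log(1+\|u\|_2^2)$ satisfies $0\le\varphi\lesssim\beta\Omega$. With $\partial=(\partial_t-i\partial_\tau)/2$ and $\bar\partial=(\partial_t+i\partial_\tau)/2$, differentiation and Cauchy–Schwarz give
$$\partial\varphi=\frac{\operatorname{tr}(u^\dagger u')}{1+\|u\|_2^2},\qquad\bar\partial\partial\varphi\ge\frac{\|u'\|_2^2}{(1+\|u\|_2^2)^2}.$$

On the bottom and top of the strip, $\partial\varphi$ is $i$ times the first and second fraction, respectively, in the definition of $F(x)\cdot(x-\lambda)$. The summand for $P$ therefore equals
$$\operatorname{Re}\iint\bar\partial(\chi\omega\,\partial\varphi)=\iint\chi\operatorname{Re}(\omega)\,\bar\partial\partial\varphi+\frac12\operatorname{Re}\iint\chi'\omega\,\partial\varphi.$$
Integrating by parts moves the derivative off $\varphi$ in the last term. Including the boundary terms, that term is $O(\beta^2\Omega e^{-\pi T/\beta})$.

The first integrand is nonnegative. On the half-disc $\mathbb D=\{|z|\le c_0,\ \operatorname{Im}z\ge0\}$ we have $\|u\|_2\le6$. So the first term is at least $c\iint_{\mathbb D}\|u'\|_2^2$.

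For $Q\in\mathcal P_a$, let $h(z)=\operatorname{tr}(u(z)Q\rho^{1/2})=\langle B(z)\alpha_z^\lambda(Q)\rangle$. Then $|h'|\le\|u'\|_2$. By Lemmas 2.3 and 2.4, $|h|\le12$ on the full disc $|z|\le c_0$. Cauchy's estimates show that $|h'|\ge|h'(0)|/2$ on a disc of radius $c|h'(0)|\le c_0$. Thus $\iint_{\mathbb D}\|u'\|_2^2\gtrsim|h'(0)|^4$.

On $|z|\le c_0$, Lemma 2.4 also puts $h$ within $O(e^{-c_0\Omega})$ of $\langle\alpha_z^x(P)\alpha_z^\lambda(Q)\rangle$. The derivative of this function at $0$ is $i\langle[V,P]Q\rangle$, which has modulus $|\langle Q[V,P]\rangle|$. By Lemma 2.2, some pair $P,Q$ therefore has $|h'(0)|\ge|x_a-\lambda_a|-Ce^{-c_0\Omega}$. Summing over $P$,
$$F(x)\cdot(x-\lambda)\ge c_1|x_a-\lambda_a|^4-Ce^{-4c_0\Omega}-C\beta^2\Omega e^{-\pi T/\beta}.$$
The constants here do not depend on $C_2$ or $C_3$, so the choice of $\Omega$ and $T$ gives the lemma. ∎

*Proof of Theorem 9.1.* By Lemma 2.7, $|F(x)\cdot v|\le L\|v\|_a$ for some $L=O(TM)$. Choose the least $r\ge1$ with $L\kappa^{-r}\le c_1\eta^4/8$. Then $(d+1)^r=(\beta/\eta)^{O(\beta)}$.

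Let $x\in\mathcal X$ be supported on $\mathcal N_r(a)$. The denominators in $F$ are at least $1$, and its integrand is $\operatorname{poly}(M)$-Lipschitz in $t$. So Lemma 4.2 and a Riemann sum give an estimate $\widehat F(x)$ of $F(x)^{[r]}$ with $\ell_1$ error at most $c_1\eta^4/16$. Lemma 9.2 then implies
$$\widehat F(x)\cdot(x-\lambda^{[r]})\ge c_1\big(|x_a-\lambda_a|^4-3\eta^4/4\big).\tag{19}$$

Start from $x^1=0$, and let $x^{i+1}$ be $x^i-\gamma\widehat F(x^i)$ clipped to the cube. Clipping does not increase the Euclidean distance to $\lambda^{[r]}$, and $\|\widehat F\|_1\le2L$. Expanding the squared distance and telescoping, as in [Zin03], gives
$$\frac1I\sum_{i=1}^I\widehat F(x^i)\cdot(x^i-\lambda^{[r]})\le\frac{(d+1)^r}{2\gamma I}+2\gamma L^2.$$
For $\gamma=c_1\eta^4/(32L^2)$ and a suitable $I=(\beta/\eta)^{O(\beta)}$, the right side is at most $c_1\eta^4/8$. By (19) and convexity, the average of the $x_a^i$ is within $\eta$ of $\lambda_a$.

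Run this for every $a$, using Lemma 4.1 and fresh copies at each step. With probability $1-\delta/2$, it reaches error $\eta$ using $(\beta/\eta)^{O(\beta)}\log(m/\delta)$ copies and $m$ times that much time. Taking $\eta=\varepsilon$ gives the first bound. Taking $\eta=\eta_0=\beta^{-O(\beta)}$ and then applying Lemma 5.5 gives the second. ∎
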